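\documentclass[letterpaper,10pt,conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{cite}
\usepackage{amsfonts,amsmath,amssymb}

\title{Opinion Dynamics with Asymmetric Confidence:\\
An Exact Oscillation Criterion for Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\dfb}{\stackrel{\Delta}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\conv}{conv}
\def\endofthm{\hfill$\star$}
\def\pf{\par\noindent\emph{Proof.} }
\def\epf{\hfill$\blacksquare$\par\smallskip}

\begin{document}
\maketitle

\begin{abstract}
In the Set-based Confidence Opinion Dynamics (SCOD), an agent with opinion $\xi\in\R^d$ moves to the mean of the opinions lying in $\xi+\cO$. We consider confidence sets $\cO$ with the origin in their interior. Symmetry of $\cO$ is known to guarantee termination in finite time. We show that, for convex sets, the decisive property is the position of the one-way set $\cA=\cO\setminus(-\cO)$.

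Let $\cO$ be convex and either open or closed. If $\zero\notin\conv\cA$, then almost every trajectory terminates and all periodic solutions are constant. If $\zero\in\conv\cA$, then some finite group of identical agents, none of them stubborn, has a solution of period $32$ and an open set of non-convergent initial states. The second alternative occurs arbitrarily close to the Euclidean ball for $d\ge2$, and for an open dense family of convex bodies for $d\ge3$. Without convexity, almost every trajectory still terminates whenever $\cA$ lies in a half-space whose boundary contains the origin.
\end{abstract}

\section{Introduction}

In the Hegselmann-Krause (HK) model~\cite{HK} and its multidimensional version~\cite{NT}, agents repeatedly average the opinions within a fixed distance of their own. Trust is then reciprocal, and the group splits into clusters after finitely many steps; see the surveys~\cite{PT,survey}. Zabarianska and Proskurnikov~\cite{ZP} replaced the confidence ball by an arbitrary set $\cO$. They proved that the resulting model, the SCOD, terminates if $\cO$ is a symmetric neighborhood of the origin. They also found periodic solutions for two specially designed non-convex sets and a non-clustered equilibrium for a triangle. Their paper ends by asking which confidence sets lead to oscillations and which to convergence, a question left open even when all agents share one set.

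Symmetry is not the answer, since asymmetric intervals on the line also give termination~\cite{BAV}. Recent non-convergence results for HK systems do not give the answer either, because they rely on differences between the agents. These are unequal confidence radii in Etesami and Touri~\cite{ET}, unequal influence radii in Hegarty, Ognissanti and Wedin~\cite{HOW}, and stubborn agents or unequal confidence sets in Proskurnikov and Zabarianska~\cite{PZ}. We are not aware of an earlier example of oscillation in which all agents are regular and use the same convex neighborhood of the origin.

\subsubsection*{Objectives} We seek a condition on $\cO$ alone that is both necessary and sufficient for oscillations. It will be stated in terms of the set $\cA=\cO\setminus(-\cO)$ of opinion differences at which trust is not returned.

\subsubsection*{Contributions} Let $\cO$ contain $\zero$ in its interior.

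\noindent\emph{(i)} If $\cA$ lies in a closed half-space whose boundary contains $\zero$, then all trajectories starting outside a countable union of hyperplanes terminate. No other property of $\cO$ is needed.

\noindent\emph{(ii)} For open or closed convex sets, bounded or not, this condition is exact in every dimension. When it fails, the SCOD with a suitable number of agents has a periodic solution surrounded by non-convergent trajectories. The same condition decides whether all equilibria are clustered.

\noindent\emph{(iii)} For $d\ge3$, a generic convex body admits oscillations. So does every cube $[-1,r]^d$ with $r>1$, although the corresponding interval and square have no non-constant periodic solutions.

\subsubsection*{Structure of the paper} Section~\ref{sec.model} recalls the model and locates $\cA$ in several examples. Section~\ref{sec.main} states and discusses the results, and Section~\ref{sec.proofs} proves them. Open problems are collected in Section~\ref{sec.concl}.

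\section{The Model Definition and Examples}\label{sec.model}

\subsubsection{\bf The SCOD} Agents $i=1,\ldots,n$ hold opinions $\xi^i(t)\in\R^d$, which form the state $\Xi(t)$ and evolve by
\begin{equation}\label{eq.scod}
\begin{gathered}
\xi^i(t+1)=\frac1{|\cN_i(t)|}\sum_{j\in\cN_i(t)}\xi^j(t),\\
\cN_i(t)\dfb\{j:\xi^j(t)-\xi^i(t)\in\cO\}.
\end{gathered}
\end{equation}
Agent $i$ \emph{trusts} the agents in $\cN_i(t)$. There are no stubborn agents, and the following is assumed throughout.

\begin{assum}[\bf Local Trust]\label{asm}
For some $R>0$, the set $\cO$ contains the Euclidean ball $\{x:\|x\|<R\}$.\endofthm
\end{assum}

\begin{definition}
A state is \emph{clustered} if each agent trusts only agents who share its opinion. A trajectory \emph{terminates} if it reaches a clustered state in finitely many steps. A periodic solution is \emph{robust} if no difference $\xi^j(t)-\xi^i(t)$ lies on the boundary $\partial\cO$.\endofthm
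\end{definition}

Trajectories starting near a non-constant robust periodic solution do not converge. Indeed, let $2\eta$ be less than the distance from its differences to $\partial\cO$, and perturb each initial opinion by at most $\eta$. By induction, the sets $\cN_i(t)$ are unchanged and the perturbations never exceed $\eta$. For small $\eta$ this rules out convergence.

\subsubsection{\bf The one-way set} Agent $i$ trusts $j$ without being trusted by $j$ exactly when $\xi^j-\xi^i$ belongs to
\[
\cA\dfb\cO\setminus(-\cO).
\]

\begin{example}\label{ex.good}
If $\cO=-\cO$, then $\cA$ is empty. If $\cO$ is an interval on the line, then $\cA$ lies on one side of $0$ and is bounded away from it. For the displaced ball $\cO=\{x:\|x-c\|\le1\}$, $0<\|c\|<1$, we have $\cA\subset\{x:c^\top x>0\}$.\endofthm
\end{example}

\begin{example}\label{ex.bad}
Let $u_1,u_2,u_3$ be vectors of length one with zero sum. If $\cO\subset\R^2$ is the triangle with these vertices, then all $u_i$ lie in $\cA$, so $\zero\in\conv\cA$. The same conclusion holds for the convex hull of the unit ball of $\R^d$, $d\ge2$, and the points $(1+\eta)u_i$, however small $\eta>0$ is.\endofthm
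\end{example}

\begin{example}\label{ex.cube}
Let $\cO=[-1,r]^d$, $r>1$. For $d\le2$, the sum of the coordinates is positive on $\cA$. For $d\ge3$, take $1<s<\min(r,2)$. The vector $(s,s,s)$ and the three permutations of $(s,-1,-1)$, padded with zeros, lie in $\cA$. Their convex hull contains $\zero$.\endofthm
\end{example}

\section{The SCOD with an Asymmetric Confidence Set}\label{sec.main}

\subsection*{Main Results: Termination and Oscillation}

``Almost every'' refers to Lebesgue measure on the initial states. The first theorem applies to sets of any shape.

\begin{theorem}\label{thm.suff}
Let Assumption~\ref{asm} hold, and let $h\ne0$ be a linear functional with $h\ge0$ on $\cA$. For every $n$:

(A) A trajectory terminates unless $\sum_iq_ih(\xi^i(0))=0$ for some $q\in\mathbb Z^n\setminus\{0\}$ with $\sum_iq_i=0$. In particular, almost every trajectory terminates.

(B) If $h>0$ on $\cA$, then every periodic solution is a clustered equilibrium.

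(C) If $h>0$ on the closure of $\cA$, then every trajectory terminates.\endofthm
\end{theorem}

Our main result is that the converse holds for convex sets.

\begin{theorem}\label{thm.main}
Let $\cO\subseteq\R^d$ be convex and either open or closed, and let Assumption~\ref{asm} hold. The following statements are equivalent:

(a) $\zero\notin\conv\cA$;

(b) some linear functional $h\neq0$ is positive on $\cA$;

(c) for all $n$, almost every trajectory terminates;

(d) for all $n$, almost every trajectory converges;

(e) for all $n$, every periodic solution is constant;

(f) for all $n$, every equilibrium is clustered.

\noindent If they fail, then for some $n$ the system~\eqref{eq.scod} has a robust periodic solution of minimal period $32$.\endofthm
\end{theorem}

Thus the displaced ball and the square satisfy (a)--(f). The sets of Example~\ref{ex.bad} and the cubes of Example~\ref{ex.cube} with $d\ge3$ admit robust oscillations. From dimension three on, the latter case is typical.

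\begin{corollary}\label{cor}
Let $d\ge3$. Among compact convex sets with $\zero$ in their interior, those admitting a non-constant robust periodic solution for some $n$ form an open dense family in the Hausdorff metric.\endofthm
\end{corollary}

\subsection*{Discussion}

Theorem~\ref{thm.suff}(C) covers both symmetric sets~\cite{ZP} and asymmetric intervals~\cite{BAV}, though it gives no bound on the termination time. The next two examples show that Theorem~\ref{thm.main} becomes false if the word ``almost'' or the convexity assumption is removed.

\begin{example}[\bf Exceptional trajectories]\label{ex.exc}
Let
\[
\cO=\{(y,s)\in\R^3\times\R:\ \|y\|_\infty\le1+s,\ s\le1\}.
\]
Then $s>0$ on $\cA$, so (a)--(f) hold. Let $a_1,a_2,a_3$ be the permutations of $(-1,1,1)$ and $b=(1,1,1)/4$. Place six agents at $(a_i,0)$ and $(b-a_i,0)$. Their mutual $\ell_\infty$ distances are at least $7/4$. For $0<\delta<1/4$, a seventh agent at $(\zero,-\delta)$ trusts exactly itself and the three agents $(a_i,0)$, and moves to $(b,-\delta/4)$. There it trusts itself and the other three, and moves to $(\zero,-\delta/16)$. No other agent ever trusts it, so the trajectory does not converge. The geometry is close to that of the $\ell_\infty$ example in~\cite{PZ}.\endofthm
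\end{example}

\begin{example}[\bf A non-convex set]\label{ex.nonconv}
Let $\cO$ be the complement of $[-2,-1]\cup[3,4]$ in $\R$. Then $0\in\conv\cA$. However, $\cO\cup(-\cO)=\R$, so any two sets $\cN_i(t)$ intersect. The diameter of the opinions is therefore multiplied by at most $1-1/n$ at each step, and every trajectory terminates.\endofthm
\end{example}

\section{Technical Proofs}\label{sec.proofs}

We use two published results. The first is that every trajectory terminates if $\cO=-\cO$ and Assumption~\ref{asm} holds~\cite[Theorem~1]{ZP}. The second is~\cite[Theorem~5]{PCC}, in the form given in~\cite[Lemma~1]{ZP}.

\begin{lemma}\label{lm.rai}
Let $W(t)$ be row-stochastic matrices with $w_{ii}(t)\ge\delta>0$ and $w_{ij}(t)\le Kw_{ji}(t)$ for constants $\delta,K$. Let $x(t)\in\R^n$ be bounded, with $\Delta(t)\dfb W(t)x(t)-x(t+1)\ge0$ entrywise. Then $x(t)$ converges, $\sum_t\Delta(t)<\infty$, and $x_i(\infty)=x_j(\infty)$ whenever $\sum_tw_{ij}(t)=\infty$.\endofthm
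\end{lemma}

\subsection*{Part I: Proof of Theorem~\ref{thm.suff}}

We first show that extreme opinions freeze, whatever the shape of $\cO$. For related results on scalar heterogeneous HK systems, see~\cite{SY}.

\begin{lemma}\label{lm.vertex}
For any trajectory, let $Q_t=\conv\{\xi^i(t)\}_{i=1}^n$ and $Q=\bigcap_tQ_t$. Then $Q$ is a polytope, and for each of its vertices $v$ there is an agent with $\xi^i(t)=v$ for all large $t$.\endofthm
\end{lemma}
\pf The compact sets $Q_t$ decrease, so they tend to $Q$ in the Hausdorff metric. Taking a convergent subsequence of $\Xi(t)$, we see that $Q$ is the convex hull of $n$ points. Translate $v$ to $\zero$ and choose a linear $\ell$ with $\ell(x)\ge\|x\|$ on $Q$. Then $\|\xi^j(t)\|\le\ell(\xi^j(t))+\delta_t$ for all $j$, where $0\le\delta_t\to0$. Summing over $\cN_i(t)$ gives
\begin{equation}\label{eq.vertex}
\|\xi^j(t)\|\le n\big(\ell(\xi^i(t+1))+\delta_t\big)\quad\forall j\in\cN_i(t).
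\end{equation}
Put $S_t=\{j:\|\xi^j(t)\|<R/2\}$. The members of $S_t$ trust each other. Since $\zero\in Q_{t+1}$, some $i$ has $\ell(\xi^i(t+1))\le0$. For large $t$, inequality~\eqref{eq.vertex} gives $i\in S_t\subseteq\cN_i(t)$. Hence $S_t\neq\emptyset$ and $\|\xi^j(t)\|\le n\delta_t$ for all $j\in S_t$.

Applying~\eqref{eq.vertex} to any $i\in S_{t+1}$ now yields $\cN_i(t)\subseteq S_t$ for large $t$. In particular $S_{t+1}\subseteq S_t$, so $S_t$ is eventually a fixed set $S$, and $\cN_i(t)=S$ for $i\in S$. These agents merge and never move again. Their common opinion is $\zero$ because $\delta_t\to0$.\epf

Let $x_i(t)=-h(\xi^i(t))$ and $\cN_i'(t)=\{j:\xi^j(t)-\xi^i(t)\in\cA\}$. We move the weights of the one-way arcs to the diagonal, as is done in~\cite{ZP} for arcs leading to stubborn agents. Thus $w_{ii}=(1+|\cN_i'|)/|\cN_i|$, $w_{ij}=1/|\cN_i|$ if $i\ne j$ trust each other, and $w_{ij}=0$ otherwise. Then
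\begin{equation}\label{eq.resid}
\Delta_i(t)=\frac1{|\cN_i(t)|}\sum_{j\in\cN_i'(t)}h\big(\xi^j(t)-\xi^i(t)\big)\ge0,
\end{equation}
and Lemma~\ref{lm.rai} applies. If $i$ trusts $j$ infinitely often, then $x_i(\infty)=x_j(\infty)$. For mutual trust this is part of the lemma, and for one-way trust it follows from~\eqref{eq.resid} and $\Delta(t)\to0$.

Group the agents by the value of $x_i(\infty)$. After some time there is no trust between groups, and each group is a SCOD system of its own. If its polytope $Q$ is a point, the group reaches consensus in finite time by Assumption~\ref{asm}. Hence, if the trajectory does not terminate, the polytope of some group has two vertices. By Lemma~\ref{lm.vertex}, for large $t$ this group contains static agents $i,j$ with $\xi^i(t)\ne\xi^j(t)$ and $h(\xi^i(t))=h(\xi^j(t))$. By~\eqref{eq.scod}, $\xi^i(t)-\xi^j(t)=\sum_kq_k\xi^k(0)$ with \emph{rational} coefficients, which sum to zero and do not all vanish. This proves (A).

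In (B) and (C), the one-way differences occurring along the solution lie in a compact set on which $h>0$. By~\eqref{eq.resid} and $\Delta(t)\to0$, they eventually stop occurring. From then on the solution obeys the SCOD with the symmetric set $\cO\cap(-\cO)$, so it terminates. Both statements follow.\hfill$\blacksquare$

\subsection*{Part II: Proof of Theorem~\ref{thm.main}}

Let $g(x)=\inf\{\lambda>0:x\in\lambda\cO\}$ be the gauge of $\cO$. It is finite and sublinear, hence Lipschitz. The set $\cO$ equals $\{g<1\}$ or $\{g\le1\}$, and $\partial\cO=\{g=1\}$. Put
\[
\mu(x)\dfb\min\{g(x),g(-x)\},\quad \cK\dfb\{x:g(x)<g(-x)\}.
\]
The open cone $\cK$ consists of the positive multiples of the points of $\cA$. If (a) holds, the open convex set $\conv\cK$ misses $\zero$, and separation gives (b). By Theorem~\ref{thm.suff}, (b) implies (c)--(f).

From now on (a) fails, so that
\begin{equation}\label{eq.zerosum}
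\text{some nonempty finite family in $\cK$ has zero sum.}
\end{equation}
It suffices to construct a non-clustered equilibrium and a robust solution of minimal period $32$, since these refute (c)--(f). The gauge is invariant under translations by the subspace $\{x:g(x)=g(-x)=0\}$. Restricting to a complement preserves~\eqref{eq.zerosum}, so we assume that this subspace is trivial. Call $u$ a \emph{unit vector} if $g(u)=g(-u)=1$, and call positive multiples of unit vectors \emph{balanced}. Every nonzero vector is balanced or lies in $\cK$ or in $-\cK$.

The construction has a mechanical reading. As in the examples of~\cite{ZP}, an agent who trusts no one else stays still and pulls on those who trust it. Such pulls have directions in $\cK$. We transmit them along chains of clusters and combine them three at a time until they cancel (Steps 1--4). The result is a tree under tension, much like a spider web in rigidity theory~\cite{Con}. We then insert an oscillator into one of its chains (Steps 5--7). Chains attached to heavy clusters have been used before, in~\cite{WH}, to slow down the HK model.

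\subsubsection*{\bf Step 1 - Junctions}
A vector $p$ is a \emph{step} if $0.99<g(\pm p)<1$. A vector $a$ is an \emph{anchor vector} if $g(a)<1<g(-a)$. Two vectors $p,q$ are \emph{separated} if
\begin{equation}\label{eq.sep}
\mu(kp-lq)>1\quad\text{for integers }k,l\ge1,\ k+l\ge3.
\end{equation}
The ordered pair $(p,q)$ is \emph{almost separated} if~\eqref{eq.sep} holds whenever $k\ge2$.

Two steps $p,q$ are \emph{compatible} if they are separated and $\mu(sp-tq)>0$ for all real $s,t>0$. By compactness, there is then $\kappa>0$ with
\begin{equation}\label{eq.growth}
\mu(sp-tq)\ge\kappa(s+t)\quad\forall s,t\ge0.
\end{equation}
A step $p$ and an anchor vector $a$ are \emph{compatible} if $g(p-a)>1$ and $\mu(kp-a)>1$ for all integers $k\ge2$. Compatibility survives small perturbations, because linear growth leaves only finitely many strict inequalities to check.

\begin{definition}
A \emph{junction} is an unordered triple of pairwise compatible vectors, either three steps or two steps and an anchor vector, that is \emph{positively dependent}: some combination of them with positive coefficients vanishes.\endofthm
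\end{definition}

For unit vectors $x,y$ and $s,t\ge0$, sublinearity gives
\begin{equation}\label{eq.tri}
\mu(sx\pm ty)\ge|s-t|.
\end{equation}

\begin{lemma}\label{lm.geom}
Let $x,y,z$ be unit vectors.

(i) If $\alpha x+\beta y+\gamma z=\zero$ with $\alpha,\beta,\gamma>0$ and $\gamma\le\max(\alpha,\beta)$, then $x,y$ are separated.

(ii) Let $\alpha,\beta,k,l>0$ be real and $G=\mu(\alpha x+\beta y)$. Then
\[
\mu(kx+ly)\ge\min\Big\{l+\frac k\alpha(G-\beta),\ k+\frac l\beta(G-\alpha)\Big\}.
\]

(iii) If $x,y,z$ are positively dependent, $(x,y)$ is almost separated and the other two pairs are separated, then some positive multiples of $x,y,z$ form a junction.

(iv) If $x,y$ are linearly independent and separated, and $-(x+y)\in\cK$, then some positive multiples of $x,y$ form a junction with an anchor vector.\endofthm
\end{lemma}
\pf (i) Assume $\gamma\le\alpha$ and let $w=kx-ly$. Apply $g(\pm\,\cdot)$ to the identity $(k\beta+l\alpha)x=\beta w-l\gamma z$. This gives $\mu(w)\ge k$, which settles $k\ge2$. For $k=1$, the identity $-(\beta+l\alpha)y=\alpha w+\gamma z$ gives $\mu(w)\ge l+(\beta-\gamma)/\alpha>l-1\ge1$.

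(ii) If $k/\alpha\ge l/\beta$, apply $g(\pm\,\cdot)$ to
\[
(k/\alpha)(\alpha x+\beta y)=(kx+ly)+(k\beta/\alpha-l)y
\]
to obtain the first bound. The other case is symmetric.

(iii) Each of the three pairs satisfies~\eqref{eq.growth}, by~\eqref{eq.tri} and the case $k=l=2$ of~\eqref{eq.sep}. By~\eqref{eq.tri}, the only inequality~\eqref{eq.sep} that may fail is $\mu(x-2y)>1$. Take $(1-3\eta)x$, $(1-\eta)y$, $(1-\eta)z$ with small $\eta>0$. The strict inequalities persist, and $\mu\big((1-3\eta)x-2(1-\eta)y\big)\ge1+\eta$.

(iv) Choose $t>0$ such that $a=-t(x+y)$ is an anchor vector. By~\eqref{eq.tri}, $\mu(kx-a)\ge k$ and $\mu(ky-a)\ge k$. Also,
\[
g(x-a)+g(y-a)\ge(1+2t)g(x+y)>2,
\]
so we may assume $g(y-a)>1$. Replace $a$ by $a'=a-\tau x$ with small $\tau>0$. Then $g(x-a')\ge1+\tau$ by~\eqref{eq.tri}, and the strict inequalities persist. Finally, shorten $x$ and $y$ slightly; they become compatible steps as in (iii).\epf

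Define cones $D_0\subseteq D_1\subseteq\ldots$ as follows. Let $D_0=\cK$. To obtain $D_{m+1}$, add to $D_m$ all positive multiples of $-p$, for every junction $(p,q,q')$ in which $p$ is a step and $q,q'\in D_m$. Each $D_m$ is open, since a small change of $p$ can be compensated by a small change of $q'$. Put $D=\bigcup_mD_m$. It describes the pulls that our trees can produce.

\begin{lemma}\label{lm.key}
Under~\eqref{eq.zerosum}, $D\cap(-D)\ne\emptyset$.\endofthm
\end{lemma}

Steps 2 and 3 prove this lemma by contradiction. In both we \emph{assume that $D\cap(-D)=\emptyset$} and write $C$ for the closure of $D$. Then $C$ misses the open set $-D\supseteq-\cK$, and all nonzero vectors of $C\setminus D$ are balanced.

\subsubsection*{\bf Step 2 - Adding two pulls}
We start with the following rule.

\smallskip
\noindent(R) \emph{If $(p,q,q')$ is a junction and $q,q'\in C$ are linearly independent, then $p$ is a step and $C$ contains a neighborhood of $-p$ in the plane spanned by $q,q'$.}
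\smallskip

Indeed, let $\tilde p=-\beta q-\gamma q'$ be close to $p$. Choose $q_j\to q$ and $q_j'\to q'$ in $D$, and put $p_j=-\beta q_j-\gamma q_j'$. For large $j$, the triple $(p_j,q_j,q_j')$ is a junction. If $p$ were an anchor vector, then $p_j,q_j'\in D$ would give $-q_j\in D$, which is excluded. So $p$ is a step, $-p_j\in D$, and $-\tilde p\in C$.

\smallskip
\noindent\emph{Claim. If $u,v\in C$ are separated unit vectors, then $C$ contains $\Gamma=\{\alpha u+\beta v:\alpha,\beta>0\}$.}
\smallskip

This is trivial for parallel vectors, so let $u,v$ span a plane $\Pi$. By Lemma~\ref{lm.geom}(iv) and (R), $u+v\notin-\cK$. We will show that every balanced $w\in\Gamma$ is interior to $C\cap\Pi$ in $\Pi$. The same is clearly true for $w\in\Gamma\cap\cK$. It follows that $C\cap\Gamma=\Gamma\setminus(-\cK)$ is nonempty, open and closed in the connected set $\Gamma$, which proves the claim.

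Let $z=-w/g(w)$, so that $\alpha u+\beta v+\gamma z=\zero$ with $\alpha,\beta,\gamma>0$. If $z$ is separated from both $u$ and $v$, then Lemma~\ref{lm.geom}(iii) and (R) apply. Otherwise we may assume that $u,z$ are \emph{not} separated. By Lemma~\ref{lm.geom}(i), $\beta>\max(\alpha,\gamma)$, and therefore $v,z$ are separated. Sublinearity gives $\beta\le\alpha+\gamma$.

Consider the nonzero vectors $\alpha u+bv$ with $\beta-\gamma\le b\le\alpha$. For $b=\alpha$ this vector is not in $-\cK$. For $b=\beta-\gamma$ it equals $-\gamma(v+z)$. If the latter lies in $\cK$, then Lemma~\ref{lm.geom}(iv) gives a junction formed by multiples of $z,v$ and an anchor vector. Anchor vectors belong to $C$, so (R) finishes the argument.

Otherwise, by continuity, $\alpha u+bv=\delta e$ for some $b$ in this range, some $\delta>0$ and a unit vector $e$. With $b'=\beta-b$,
\begin{equation}\label{eq.split}
\begin{aligned}
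\alpha u+bv-\delta e&=\zero,&\quad 0<b&\le\alpha,\\
\gamma z+b'v+\delta e&=\zero,& 0<b'&\le\gamma.
\end{aligned}
\end{equation}
Suppose that $\delta\ge\gamma$. Since $\mu(b'v+\gamma z)=\delta$, Lemma~\ref{lm.geom}(ii) gives $\mu(sv+tz)\ge\min(s,t)$ for all $s,t>0$. For $k,l\ge1$, both coefficients in
\[
lz-ku=(k\beta/\alpha)v+(l+k\gamma/\alpha)z
\]
exceed $1$. So $u,z$ would be separated, a contradiction. Exchanging the roles of $u$ and $z$ excludes $\delta\ge\alpha$. Hence $\delta<\min(\alpha,\gamma)$.

Now apply Lemma~\ref{lm.geom}(ii) to $\mu(b'v+\delta e)=\gamma$ and to $\mu(bv-\delta e)=\alpha$. Each of the numbers $\mu(kv\pm le)$ is either greater than $l$ or at least $k$. Thus $(v,-e)$ and $(v,e)$ are almost separated. By~\eqref{eq.split} and Lemma~\ref{lm.geom}(i), the pairs $u,-e$ and $z,e$ are separated. Lemma~\ref{lm.geom}(iii) therefore turns both $(v,-e,u)$ and $(v,e,z)$ into junctions. By (R), the first gives $e\in C$, and then the second shows that $-z$ is interior to $C\cap\Pi$. The claim is proved.

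\subsubsection*{\bf Step 3 - Cancelling all pulls}
By~\eqref{eq.zerosum}, there are $f_1,\ldots,f_N\in D$ with zero sum. Take $N$ minimal. Since $\zero\notin D$ and $D\cap(-D)=\emptyset$, we have $N\ge3$.

\emph{Case $N=3$.} By minimality, no two $f_i$ are parallel. In their plane, the six rays through $\pm f_i$ lie alternately in $D$ and in $-D$. Rotate each $f_i$ counterclockwise until it first leaves $D$, and let $u_i\in C\setminus D$ be the unit vector so obtained. As $C$ misses $-D$, the rotation stops strictly before the next of the six rays. So each of the six open sectors contains one of the vectors $\pm u_i$, with alternating signs. Hence $u_1,u_2,u_3$ are positively dependent, and the open cone spanned by any two of them contains some $-f_j$. Two of them are separated by Lemma~\ref{lm.geom}(i). The claim gives $-f_j\in C$, a contradiction.

\emph{Case $N\ge4$.} Since $D$ is open, minimality implies:

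\smallskip
\noindent(M) \emph{A sum of fewer than $N$ vectors from $C$, at least one of which is in $D$, is nonzero.}
\smallskip

In particular, the open cone $D+C$ misses $-\cK$, and $f_1+f_2\notin C$. Hence $f_1+\tau f_2\in C\setminus D$ for some $\tau\in(0,1)$, and this vector is nonzero by (M). Replace $(f_1,f_2)$ by $(f_1+\tau f_2,(1-\tau)f_2)$. The sum is unchanged, $f_1$ is now a positive multiple of a unit vector $u\in C$, and the other terms remain in $D$.

There is a linear functional $\ell$ such that
\begin{equation}\label{eq.ell}
\ell(u)=1,\quad \mu(ku-y)\ge\ell(ku-y)\quad\forall k>0,\ y\in C.
\end{equation}
To see this, suppose first that $u\notin D+C$. Then $x=ku-y\notin\cK$, so $\mu(x)=g(-x)$. Any $\ell$ with $\ell(u)=1$ and $\ell\le g(-\,\cdot)$ will do. If $u\in D+C$, then $g(x)\le g(-x)$ near $u$. Take $\ell\le g$ with $\ell(u)=1$. The convex function $g(-x)-\ell(x)$ has a local, hence global, minimum $0$ at $u$. Thus $\ell\le\mu$ everywhere.

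Order $f_2,\ldots,f_N$ by increasing value of $\ell$. These values have a negative sum, so $\ell(f_2)<0$ and $\ell(f_2+f_3)<0$. Since $f_4\in D$, (M) gives $f_2+f_3\notin C$, and we can repeat the replacement for $(f_2,f_3)$. Then $f_2$ becomes a positive multiple of a unit vector $v\in C$ with $\ell(v)<0$. By~\eqref{eq.ell}, $\mu(ku-lv)>k$ for $k,l>0$, so $u,v$ are separated. The claim gives $f_1+f_2\in C$, contradicting (M). Lemma~\ref{lm.key} is proved.

\subsubsection*{\bf Step 4 - Frames}
We now turn junctions into configurations of opinions.

\begin{definition}
A \emph{frame} is a tree whose nodes, called \emph{sites}, are points of $\R^d$ of three types: \emph{posts}, \emph{links} and \emph{anchors}. Each edge joins a post to a link or an anchor. A link has two neighbors and lies strictly between them. An anchor has one neighbor, and there is at least one anchor. Moreover:

(F1) If $x$ is a post and $y$ is another site, then $g(\pm(y-x))<1$ when $y$ is an adjacent link, $y-x$ is an anchor vector when $y$ is an adjacent anchor, and $\mu(y-x)>1$ otherwise.

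(F2) If $y$ is an anchor, $g(x-y)>1$ for all other sites $x$.

(F3) For each post $x$, the vectors from $x$ to the adjacent sites are positively dependent.

\noindent A frame has \emph{tail} $p$, where $p$ is a step, if it consists of a finite part and a path $x_0+kp$, $k=0,1,\ldots$, with posts at even $k$ and links at odd $k$.\endofthm
\end{definition}

Links are allowed to trust other links and anchors. These interactions will be a small perturbation.

\begin{lemma}\label{lm.frame}
Under~\eqref{eq.zerosum}, there is a frame with tail $p\in\cK$.\endofthm
\end{lemma}
\pf We first show by induction on $m$ that for each step $q\in D_m$ there is a frame with tail $-q$. Only the direction of the step matters, because a tail can be cut at a distant post and continued with any other step of the same direction.

For $q\in D_0$, take the path $-kq$, $k\ge0$, and place an anchor at a positive multiple of $q$ that is an anchor vector.

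Next let $(p,q,q')$ be a junction in which $p$ is a step and $q,q'\in D_m$. We need a frame with tail $p$. Start with the path $kp$, $k\ge0$. If $q$ is an anchor vector, attach an anchor at $q$ to the post $\zero$. If $q$ is a step, take a frame whose tail is the path $-kq$, translate it by $2Jq$ with a large integer $J$, and delete its tail beyond $\zero$. Do the same for $q'$. Condition (F3) holds at $\zero$ by the definition of a junction. Conditions (F1) and (F2) hold within each branch by induction, and between sites on different rays by compatibility. Each remaining pair involves a translated finite part, and $\mu$ of its difference tends to infinity with $J$, uniformly, by~\eqref{eq.growth}. This completes the induction.

It remains to find a step $p\in\cK$ with $-p\in D$. Take $w\in D\cap(-D)$. One of $\pm w$ is outside $D_0$, so $w$ is a positive multiple of a step. Let $m$ be minimal such that $D_m\cap(-D)$ contains a step. If $m>0$, this step is a positive multiple of $-p_0$ for a junction $(p_0,q,q')$ with $q,q'\in D_{m-1}$, and $p_0\in D$. One of $q,q'$, say $q$, is a step. The same junction gives $-q\in D$, contrary to minimality. So $m=0$.\epf

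\subsubsection*{\bf Step 5 - The oscillator}
Take the frame of Lemma~\ref{lm.frame}. On differences of its sites, $g$ takes only finitely many values below $2$. After a slight dilation we may therefore assume that it never takes the value $1$. Put $e=p/g(-p)$ and $r=1/g(e)$, so that $g(-e)=1$ and $1<r<1.02$.

Cut the tail at a distant post $P_0$. Translate the frame so that $P_0=-4.97e$, and continue it along the line $\R e$ with links $L_k$ and posts $P_k$ at the coordinates
\[
\setlength{\arraycolsep}{3pt}
\begin{array}{cccccccc}
L_1&P_1&L_2&P_2&L_3&P_3&L_4&P_4\\
-4&-3.95&-3&-2.93&-2&-\frac{21}{11}&-1&0
\end{array}
\]
and a last anchor at $(1+r)/2$. Consecutive posts are more than $r$ apart. Hence the resulting finite tree satisfies (F1)--(F3), except that $g(L_4-P_4)=1$. Write $L_5\dfb P_4$. The only differences of sites on $\partial\cO$ are the four \emph{ties} $L_k-L_{k+1}=-e$, $k=1,\ldots,4$.

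Assign weights $M_x>0$ to posts and $m_y>0$ to the other sites so that
\begin{equation}\label{eq.weights}
\sum_{x\sim y}M_x(x-y)=\zero,\qquad \sum_{y\sim x}m_y(y-x)=\zero
\end{equation}
for each link $y$ and each post $x$, respectively, where $\sim$ denotes adjacency. In the equation for $x=P_4$, however, we count only half of $m_{L_4}$. Since the graph is a tree, the weights can be chosen successively, starting from $M_{P_4}=1$ and $m_{L_4}=2$. This gives
\[
M_{P_3}=\tfrac{11}{10},\quad m_{L_3}=20,\quad M_{P_2}=\tfrac{10}{93},\quad m_{L_2}=\tfrac{1860}7.
\]
Put $\theta=1/(M_{P_3}+M_{P_4})=10/21$ and $c=11\theta/2$.

A \emph{cluster} is a set of agents with a common opinion. For the moment its size, or \emph{mass}, may be any positive real number. Each post $x$ carries a cluster of mass $M_x$, and each other site $y$ carries one of mass $\varepsilon m_y$, with two exceptions. At $L_3$ we use two clusters $3^-,3^+$ of weight $10$ each. At $L_2$ we use a cluster $2^-$ of weight $2c(M_{P_2}+M_{P_3})<m_{L_2}$ and a cluster $2^+$ with the remaining weight. Their masses are again $\varepsilon$ times their weights. The clusters at $L_1$ and $L_4$ are called $1$ and $4$.

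Define integer sequences $X,Z$ by
\begin{gather*}
X(t)=8-t\quad(0\le t\le15),\\
Z(0)=17,\quad Z(t)=19-t\ \ (1\le t\le14),\quad Z(15)=-6,
\end{gather*}
and $(X,Z)(t+16)=-(X,Z)(t)$. Then $X(t)<\theta Z(t)$ for $0\le t\le15$, and $X(t)>\theta Z(t)$ for $16\le t\le31$. Let $\chi(t)$ be the indicator of $X(t)<\theta Z(t)$, and let $\nu(t)$ count how many of the two numbers $\pm11/2$ exceed $Z(t)$. Substitution shows that
\begin{equation}\label{eq.cycle}
\begin{aligned}
X(t+1)&=X(t)+1-2\chi(t),\\
Z(t+1)&=X(t)+10-10\nu(t).
\end{aligned}
\end{equation}

We now \emph{prescribe} a $32$-periodic pattern of trust. A cluster at site $x$ trusts a cluster at site $y$ if $g(y-x)<1$, and does not if $g(y-x)>1$. The ties are resolved as follows:

(T1) cluster $2^-$ trusts $1$, and $2^+$ does not;

(T2) cluster $3^-$ trusts $2^-$ and $2^+$, and $3^+$ trusts $2^+$ but not $2^-$;

(T3) cluster $4$ trusts $3^\pm$ exactly when $Z(t)<\pm11/2$;

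(T4) the cluster at $P_4$ trusts $4$ exactly when $\chi(t)=1$.

\noindent We first solve the averaging equations with this pattern, and then show that the solution generates the pattern.

\subsubsection*{\bf Step 6 - Solving the prescribed dynamics}
To gain four free parameters, shift the sites $L_k$ to $L_k+\sigma_ke$, $k=1,\ldots,4$, for small $\sigma\in\R^4$. The weights can be chosen smoothly in $\sigma$ so that~\eqref{eq.weights} still holds. We keep the pattern of trust and the proportions in which $L_2$ and $L_3$ are split.

Anchors trust only themselves, and we fix them at their sites. We seek $32$-periodic opinions $\zeta(t)$ for the other clusters. Below, $x,x'$ denote posts, and $y,y'$ denote clusters at links or anchors. The averaging equations for a link cluster $y$ between $x$ and $x'$, and for a post $x$, are
\begin{gather}
\zeta_y(t+1)=\frac{M_x\zeta_x+M_{x'}\zeta_{x'}+\varepsilon\sum m_{y'}\zeta_{y'}}{M_x+M_{x'}+\varepsilon\sum m_{y'}},\label{eq.link}\\
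\zeta_x(t+1)-\zeta_x(t)=\varepsilon F_x(t),\quad F_x\dfb\frac{\sum m_{y}(\zeta_{y}-\zeta_x)}{M_x+\varepsilon\sum m_{y}}.\label{eq.post}
\end{gather}
The right-hand sides are taken at time $t$, and the sums run over the trusted clusters that are not posts. For each post, replace one of the $32$ equations~\eqref{eq.post} by
\begin{equation}\label{eq.avg}
\textstyle\sum_{t=0}^{31}F_x(t)=\zero.
\end{equation}
For $\varepsilon\ne0$ this yields an equivalent square linear system.

\emph{The new system is nonsingular at $\varepsilon=0$.} Consider one coordinate of a solution of the homogeneous system, in which the anchors have value $0$. The posts are constant in time, and each link is a strict convex combination of its two posts. Suppose the maximum over the posts is positive. At a maximizing post, all terms of~\eqref{eq.avg} are nonpositive, so they vanish. Such a post has no anchor, and all neighboring posts are maximizing too. This is impossible in a connected tree with an anchor. The minimum is treated in the same way, so the solution is zero.

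Hence there is a unique solution $\zeta(t;\varepsilon,\sigma)$ near $(\varepsilon,\sigma)=(0,0)$, and it is smooth in these parameters. At $\varepsilon=0$, each cluster rests at its shifted site. This follows from~\eqref{eq.weights} and the fact that $\chi=1$ for half of the period.

Let $\dot\zeta$ be the derivative in $\varepsilon$ at $(0,0)$. By~\eqref{eq.weights} and~\eqref{eq.post}, $\dot\zeta_x(t)$ is constant in $t$ for every post $x\ne P_4$, while
\[
\dot\zeta_{P_4}(t+1)-\dot\zeta_{P_4}(t)=(1-2\chi(t))e.
\]
Writing $\bar y$ for the site of cluster $y$, we get from~\eqref{eq.link}
\[
\dot\zeta_y(t+1)=\frac{M_x\dot\zeta_x(t)+M_{x'}\dot\zeta_{x'}(t)+\sum m_{y'}(\bar y'-\bar y)}{M_x+M_{x'}}.
\]
For the clusters at $L_1,L_2,L_3$ this is constant in $t$. By (T1) and (T2), $\dot\zeta_{2^+}-\dot\zeta_{2^-}=\rho e$ with $\rho=m_{L_1}/(M_{P_1}+M_{P_2})>0$, and $\dot\zeta_{3^+}-\dot\zeta_{3^-}=2ce$. By (T3), $\dot\zeta_4(t+1)$ equals a constant vector plus $\theta(X(t)-10\nu(t))e$. Comparing with~\eqref{eq.cycle}, we find constant vectors $v_1,\ldots,v_5$ such that each cluster at $L_k$ has $\dot\zeta(t)=v_k+Y(t)e$, with the following offsets:
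\[
\setlength{\arraycolsep}{4pt}
\begin{array}{c|ccccccc}
\text{cluster}&1&2^-&2^+&3^-&3^+&4&P_4\\\hline
Y(t)&0&-\rho&0&-c&c&\theta Z(t)&X(t)
\end{array}
\]

\subsubsection*{\bf Step 7 - Tuning the ties}
Take $\sigma=\varepsilon s$ with a fixed $s\in\R^4$, and put $s_5=0$. A cluster at $L_k$ then has opinion
\[
L_k+\varepsilon\big(v_k+(s_k+Y(t))e\big)+O(\varepsilon^2).
\]
Let $\gamma_k$ be the one-sided derivative of the convex function $g$ at $-e$ in the direction $v_k-v_{k+1}$. It does not depend on $s$. Consider clusters at $L_{k+1}$ and $L_k$, with opinions $\zeta,\zeta'$ and offsets $Y,Y'$, respectively. As $g$ is positively homogeneous and Lipschitz, for $\varepsilon\downarrow0$ we have
\begin{gather*}
g(\zeta'-\zeta)=1+\varepsilon(Y-Y'-b_k)+o(\varepsilon),\\
b_k\dfb s_k-s_{k+1}-\gamma_k.
\end{gather*}
By the choice of $s$, the thresholds $b_1,\ldots,b_4$ can be given any values. Take
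\[
b_1=-\rho/2,\quad \max(c,\rho-c)<b_2<c+\rho,\quad b_3=b_4=0.
\]
The table shows that $Y-Y'$ never equals $b_k$, and that $Y-Y'<b_k$ exactly when (T1)--(T4) prescribe trust. All other trust relations are strict already at $\varepsilon=0$. So for small $\varepsilon>0$ the prescribed pattern is the true one, and no difference of opinions lies on $\partial\cO$. The minimal period is $32$, as it is for $\chi$.

Fix such an $\varepsilon$. The linear system is nonsingular, so its solution depends continuously on the masses. We may therefore make all masses rational while keeping the strict inequalities. Multiplying by a common denominator turns them into numbers of agents. This is the required robust periodic solution of~\eqref{eq.scod}.

To obtain an equilibrium, cut the tail at $P_0$ as before, but attach only an anchor at $P_0+\frac{1+r}2e$. This is a finite frame without ties. Choose weights by~\eqref{eq.weights} and repeat the nonsingularity argument of Step~6 with period $1$. For small $\varepsilon$, and after the same passage to integer masses, we get an equilibrium with every cluster near its site. The cluster at $P_0$ trusts an opinion different from its own, so the equilibrium is not clustered. Theorem~\ref{thm.main} is proved.\hfill$\blacksquare$

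\subsection*{Part III: Proof of Corollary~\ref{cor}}

By Theorem~\ref{thm.main}, the family in question is described by~\eqref{eq.zerosum}. This condition is open, because the gauge at a fixed point depends continuously on the body.

For density, approximate a given body by a polytope $\cO=\{x:\ell_i(x)\le1\ \forall i\}$. After a small perturbation, $\ell_i+\ell_j$ and $\ell_k+\ell_m$ are linearly independent for any four distinct indices. Suppose that (b) holds for $\cO$. Then $\cK$ misses $H=\ker h$, so $\cO\cap H$ is a centrally symmetric polytope of dimension at least $2$. It has two pairs of opposite facets, given by distinct indices $i,j$ and $k,m$. Both $\ell_i+\ell_j$ and $\ell_k+\ell_m$ vanish on $H$, so both are multiples of $h$. This is a contradiction.\hfill$\blacksquare$

\section{Conclusions and Open Problems}\label{sec.concl}

For an open or closed convex neighborhood $\cO$ of the origin, the existence of periodic oscillations in the homogeneous SCOD depends only on the directions of one-way trust, however small the asymmetry is. If these directions fit in a half-space, almost every trajectory terminates. If they do not, a suitable finite group oscillates robustly. Three questions remain open.

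\subsubsection*{\bf Non-convex Sets} Theorem~\ref{thm.suff} needs no convexity, but its converse fails for the unbounded set of Example~\ref{ex.nonconv}. Does the converse hold for bounded star-shaped sets with a positive continuous radial function?

\subsubsection*{\bf Exceptional Trajectories} For the sets of Theorem~\ref{thm.main}, condition (a) is necessary for the convergence of \emph{all} trajectories, and the condition of Theorem~\ref{thm.suff}(C) is sufficient. Example~\ref{ex.exc} lies between the two. We do not know whether a displaced Euclidean disc admits a non-convergent trajectory.

\subsubsection*{\bf Group Size} Our construction gives no useful bound on $n$. How does the smallest oscillating group depend on $\cO$, in particular when $\cO$ is close to a symmetric set?

\end{document}
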